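# What Merging Datasets Can Prove About Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial only bounds the Probabilities of Causation. An external dataset that shares the outcome but never records the treatment can tighten these bounds, but for a binary outcome it never raises the lower one. We determine which counterfactual statements such merging can establish, for any finite treatment and any outcome space. For a finite outcome, a counterfactual law can be point identified by merging if and only if it is an *additive random utility* law, and every identified set contains such a law. The known asymmetry is therefore special to binary outcomes. With three or more outcome levels, both bounds of every unidentified query can be tightened, and we give sharp symbolic bounds for the Probability of Necessity and Sufficiency. With continuous outcomes, a generic counterfactual law can be point identified. We also characterize what several datasets with different treatment prevalences can identify. Finally, confirming a law on $n$ outcome levels takes $\Theta(n^2)$ samples in the worst case with two arms, and $2^{\Theta(n)}$ with three.

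## 1 Introduction

Whether a drug caused a patient's injury is a question about two outcomes of one patient, only one of which occurs. The Probabilities of Causation (Pearl 2009) formalize such questions, and even a perfect trial only bounds them (Tian and Pearl 2000). Sharp bounds are now known for nonbinary variables (Shu and Li 2026). Covariates and mediators narrow the bounds when they are recorded together with the treatment (Dawid, Musio, and Murtas 2017; Demuru, Musio, and Dawid 2026).

Gresele et al. (2022) showed that a study that does *not* record the treatment can also falsify counterfactual models. Sani and Mastakouri (2023) turned this into symbolic bounds for a binary treatment and outcome. Both papers found that merging can lower the upper bound but never raises the lower bound, which is the one needed to attribute harm. Sani, Mastakouri, and Janzing (2023) relate this to the strength of counterfactual influence. The following example shows that the asymmetry is not a general law.

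A trial grades a side effect as absent, mild or severe. The frequencies are $(0.48,0.04,0.48)$ under placebo and $(0.04,0.48,0.48)$ under the drug. In an external cohort, half the subjects take the drug, at random and unrecorded. The cohort records a genetic variant carried by half the population. Its frequencies are $(0.48,0.04,0.48)$ among carriers and $(0.04,0.48,0.48)$ among non-carriers.

Neither the drug nor the variant is associated with severe events, so the existing lower bound for such events is zero. Yet a carrier's risk of a severe event must be at least $0.84$ under the drug and at most $0.12$ under placebo. Hence the drug caused at least three quarters of the severe events among the treated. This raises the question: *which counterfactual statements can merging prove, and which can it never refute?*

We answer it completely in the unconfounded setting. For finite outcomes, the laws that merging can prove are exactly those generated by maximizing a treatment score plus an individual score. This is the random utility model of discrete choice (McFadden 1974), and it includes the Gumbel-max model of Oberst and Sontag (2019).

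The closest mathematical work concerns sets determined by their projections (Lorentz 1949; Fishburn et al. 1990) and independent signals about a common state (He, Sandomirskiy, and Tamuz 2021; see also Strack and Yang 2024). He et al. prove that maximally informative independent signals exist and correspond to "partitions of uniqueness". They also show that the best signal independent of a given one is unique for two states but need not be for three. Our Theorem 4(a) is a counterpart of their existence result. Our uniqueness argument adapts those of Chow (1961) and Fishburn et al., and our finite existence argument uses maximum entropy tables (Good 1963).

**Structure and Contributions.** Sections 2 and 3 fix notation and recall existing bounds. Section 4.1 gives the characterization and classifies the queries whose bounds can be tightened. Section 4.2 gives symbolic bounds. Sections 4.3–4.5 treat continuous outcomes, mismatched treatment prevalences and finite samples. Section 5 discusses the assumptions. All proofs are in the Appendix.

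## 2 Preliminaries

We consider structural causal models with graph $X\to Z\leftarrow Y$ and $Z=f(X,Y,N)$, where $X$, $Y$ and the noise $N$ are independent. The treatment $X$ takes values in $\{0,\dots,K-1\}$, with $K\ge2$. The outcome $Z\in\mathcal Z$ and the covariate or second treatment $Y$ take values in Polish spaces. When $\mathcal Z$ is finite we write $n=|\mathcal Z|$.

The *response type* is the vector $W=(Z_0,\dots,Z_{K-1})$ with entries $W_x=Z_x=f(x,Y,N)$. Its distribution $\gamma$ is the *counterfactual law*. Every joint distribution of $(Y,W)$ arises from some $f$, so we call any such distribution a *model*. We write $\mu_x$ for the law of $Z_x$, and $\Pi(\mu)$ for the set of counterfactual laws with these marginals.

For finite $\mathcal Z$, we call $\gamma$ a *random utility law* if it is the law of

$$Z_x=\arg\max_{z\in\mathcal Z}\,\{\lambda_x(z)+U(z)\},\qquad x=0,\dots,K-1. \tag{1}$$

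Here the $\lambda_x$ are fixed real functions, $U$ is a random function with any distribution, and the maximizers are almost surely unique. The Gumbel-max model takes $\lambda_x=\log\mu_x$ and independent Gumbel variables $U(z)$.

## 3 Probabilities of Causation

For $K=2$ and an adverse event $A\subseteq\mathcal Z$, the Probability of Necessity and Sufficiency is
$$PNS=P(Z_1\in A,\ Z_0\notin A).$$
Under randomization the Probability of Necessity is $PN=PNS/\mu_1(A)$. Put $p^T_{11}=\mu_1(A)$, $p^T_{10}=\mu_0(A)$ and $p^T_{00}=1-p^T_{10}$. The trial alone gives the sharp bounds (Tian and Pearl 2000)

$$\max\{0,\ p^T_{11}-p^T_{10}\}\le PNS\le\min\{p^T_{11},\ p^T_{00}\}. \tag{2}$$

If $P(Z\mid X,Y)$ is known, applying (2) within each level of $Y$ and averaging gives sharp bounds (Dawid, Musio, and Murtas 2017). When it is unknown, Sani and Mastakouri (2023) optimize these bounds over all conditionals compatible with the two datasets. For binary $Z$, their lower bound always equals the one in (2).

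## 4 Merging Target and External Datasets

We keep the assumptions of Sani and Mastakouri. The mechanism of $Z$ and the distribution of $Y$ are the same in both populations.

- The *target* dataset is a randomized trial. It reveals $\mu_x=P^T(Z\mid X=x)$ for each $x$.
- The *external* dataset reveals the law $P^E$ of $(Y,Z_X)$. There $X$ is unrecorded and independent of $(Y,W)$, with given prevalences $\pi_x=P^E(X=x)>0$.

The prevalences need not match the trial's. The *identified set* $\mathcal I$ consists of the counterfactual laws of all models that reproduce both datasets. We only consider data for which it is nonempty.

We call $\gamma$ **verifiable** if $\mathcal I=\{\gamma\}$ for some pair of datasets.

### 4.1 Which Counterfactual Laws Can Be Verified

**Theorem 1.** *Let $\mathcal Z$ be finite. For every $K$ and $\pi$:*

*(a) A counterfactual law is verifiable if and only if it is a random utility law.*

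*(b) Every identified set contains a random utility law.*

This settles the status of every counterfactual hypothesis $H\subseteq\Pi(\mu)$. Some external dataset proves $H$ if and only if $H$ contains a random utility law. Some external dataset refutes $H$ if and only if $H$ omits a random utility law in $\Pi(\mu)$. The best lower bound on a query $E\,c(W)$ that merging can ever deliver is its maximum over these laws.

**Corollary.** *(i) If $n=2$, the only verifiable law in $\Pi(\mu)$ is the one in which the events $\{Z_x=1\}$ are nested.*

*(ii) If $K=2$, a law is verifiable if and only if $Z_0\le Z_1$ almost surely for some ordering of $\mathcal Z$.*

Part (i) and Theorem 1(b) explain why the lower bound in (2) cannot move for a binary outcome. With more levels, different orderings give different verifiable laws, and external data can decide between them.

Call the lower bound of a query $c:\mathcal Z^K\to\mathbb R$ *rigid* if $\min_{\mathcal I}E\,c(W)=\min_{\Pi(\mu)}E\,c(W)$ for every pair of datasets.

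**Theorem 2.** *If $n=2$, the lower bound of $c$ is rigid if and only if $c$ is submodular on $\{0,1\}^K$. If $n\ge3$, it is rigid if and only if $c(w)=\sum_xc_x(w_x)$ for some functions $c_x$.*

Additive queries are already identified by the trial. So once the outcome has three levels, each bound of every other query is tightened by some pair of datasets.

### 4.2 Symbolic Bounds That Tighten Both Ends

Let $K=2$, $p=\pi_1$ and $q_y=P^E(Z\mid Y=y)$. For $g:\mathcal Z\to\mathbb R$ define
$$D_y(g)=\int_{-\infty}^{\infty}\min\Big\{\frac{q_y(g>t)}{p},\ \frac{q_y(g\le t)}{1-p}\Big\}\,dt .$$
This is the mean of $g$ over the top fraction $p$ of $q_y$ minus its mean over the rest, as in ecological inference (Cross and Manski 2002). For a number $s$ and a function $h$ of $Y$, define
$$B(s,h)=\max_{\lambda:\mathcal Z\to\{0,\dots,n-1\}}\Big[s\langle\lambda,\mu_1-\mu_0\rangle-E\min\big\{D_Y(s\lambda),\ D_Y(s\lambda-s\mathbf 1_A)-h(Y)\big\}\Big].$$

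**Theorem 3.** *Let $\mathcal Z$ be finite and let $Y$ have any finite number of levels. The sharp bounds from the merged datasets are*
$$B(1,0)\ \le\ PNS\ \le\ p^T_{11}-B\big(1-2p,\ 2q_Y(A)-1\big).$$

The number of terms in the maximum does not depend on $Y$. For $n=2$ these are the bounds of Sani and Mastakouri.

In the introductory example, $\lambda=(0,1,1)$ gives $PNS\ge0.44-0.08=0.36$, so $PN\ge0.75$. The Gumbel-max model predicts $PNS=0.48-1/3$, so these data refute it.

### 4.3 Continuous Outcomes

For a general outcome space, (1) is replaced by a limiting version. Define
$$\ell(\gamma)=\inf_{\lambda,u}\ E\sum_x\ \max_{z\in\{W_0,\dots,W_{K-1}\}}\big[\mathbf 1\{z\ne W_x\}+\lambda_x(z)+u(W,z)-\lambda_x(W_x)-u(W,W_x)\big], \tag{3}$$
where $W\sim\gamma$ and the infimum is over bounded Borel functions. Each summand is nonnegative. It vanishes when $W_x$ beats the other outcomes in $W$ by a utility margin of one.

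**Theorem 4.** *Let $\mathcal Z$ be any Polish space.*

*(a) Every identified set contains a verifiable law.*

*(b) A law $\gamma$ is verifiable if and only if $\ell(\gamma)=0$. In particular, verifiability does not depend on $\pi$.*

*(c) If the $\mu_x$ are nonatomic and pairwise distinct, the verifiable laws form a dense $G_\delta$ subset of $\Pi(\mu)$ in the weak topology.*

Thus a binary outcome admits one verifiable law, while for a continuous outcome with distinct arms a generic law is verifiable.

### 4.4 Mismatch Between Treatment Assignment Mechanisms

Now take $m$ external datasets. Dataset $j$ reveals the law of $(Y_j,Z_X)$ under its own positive prevalences $\pi^j$. A model is a joint law of $(Y_1,\dots,Y_m,W)$ in which the $Y_j$ are mutually independent. Identified sets and verifiability are defined as before, with the $\pi^j$ fixed.

A *factor law* is the law of

$$Z_x=\arg\max_z\Big\{\lambda_x(z)+\sum_{j=1}^m\pi^j_x\,U_j(z)\Big\}, \tag{4}$$

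where the $U_j$ are independent random functions taking finitely many values, and the maximizers are unique.

**Theorem 5.** *Let $Z$ and the $Y_j$ take finitely many values.*

*(a) The verifiable laws are exactly the factor laws, and every identified set contains one. If all $\pi^j$ are equal, they are the random utility laws.*

*(b) Let $X$ and $Z$ be binary, and suppose the $\pi^j$ are not all equal. Then a law is verifiable if and only if $PNS\le p^T_{11}p^T_{00}$.*

For binary variables, no number of datasets with a common prevalence raises the lower bound. Two datasets with different prevalences can raise it to any value up to $p^T_{11}p^T_{00}$, its value when $Z_0$ and $Z_1$ are independent. No number of datasets raises it further.

### 4.5 Finite Samples

Return to one external dataset, with $\pi$ uniform. Say that $N$ samples *confirm* $\gamma$ if there are a model with counterfactual law $\gamma$ and a test with the following properties:

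- It uses $N$ independent draws from each $\mu_x$ and $N$ from $P^E$.
- It accepts with probability at least $2/3$ under that model.
- It rejects with probability at least $2/3$ under every model on the same spaces whose counterfactual law is at total variation distance at least $1/4$ from $\gamma$.

Let $N(K,n)$ be the least number of samples that confirms every verifiable law.

**Theorem 6.** *We have $N(2,n)=\Theta(n^2)$, and $N(K,n)=2^{\Theta(n)}$ for each fixed $K\ge3$. The lower bounds hold even if $P^E$ is known exactly.*

## 5 Discussion and Future Work

**Choice of $Y$.** Verifiability means that some external variable would identify the law. It does not mean that one is available, and our constructions use a $Y$ that determines the response type. The impossibility statements hold however informative $Y$ is. Theorem 3 measures what a given, imperfect $Y$ achieves.

**Choice of outcome.** Dichotomizing before merging with one external dataset discards everything that could raise the lower bound. Severity grades and secondary endpoints shared by both studies should be kept, even when the query is binary. Theorem 4(c) uses arbitrarily fine distinctions between outcomes, and Theorem 6 shows what such distinctions can cost.

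**Confounding and prevalence.** A discrete confounder recorded in both studies can be handled by applying the results within its strata. We have not treated hidden confounding or failures of invariance. We took $\pi$ as given. When the $\mu_x$ are linearly independent, it is identified by $P^E(Z)=\sum_x\pi_x\mu_x$.

**Conclusion.** Merging a trial with an external dataset can single out any random utility law, and it can never exclude all of them. The one-sided bounds for binary outcomes are the case in which only one such law exists.

# Appendix

## A Proof of Theorem 1

We first state four lemmas, which are proved in Appendix G.

A *reshuffle* of $\gamma\in\Pi(\mu)$ is a pair of random types $(W,W')$ such that
$$W\sim\gamma,\qquad W'_x\sim\mu_x\ \text{ for all }x,\qquad (W,W'_X)\overset{d}{=}(W,W_X),$$
where $X\sim\pi$ is independent of the pair. Reshuffles are exactly the models that reproduce the data generated by $\gamma$ when $Y=W$. Let $\mathcal I(\gamma)$ be the identified set of those data, that is, the set of possible laws of $W'$. Since $\pi_x>0$, each $W'_x$ is almost surely one of the entries of $W$.

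**Lemma 1.** *Let $\mathcal Z$ be Polish, with one external dataset. If $\gamma\in\mathcal I$, then $\mathcal I(\gamma)\subseteq\mathcal I$. Hence $\gamma$ is verifiable if and only if $\mathcal I(\gamma)=\{\gamma\}$.*

In the next two lemmas $\mathcal Z$ is finite, there are $m\ge1$ external datasets, and $Y=(Y_1,\dots,Y_m)$.

**Lemma 2.** *Let $s_x(y,z)=\lambda_x(z)+\sum_j\pi^j_xu_j(y_j,z)$ with bounded Borel $u_j$. Suppose that in some model each $W_x$ is almost surely the unique maximizer of $s_x(Y,\cdot)$. Then the same holds in every model with the same data.*

**Lemma 3.** *If the $Y_j$ take finitely many values, every identified set contains a factor law.*

**Lemma 4.** *Let $\mathcal Z=\{0,\dots,n-1\}$ and $\lambda_x(z)=2xz$. For each type with $w_0\le\dots\le w_{K-1}$ there is a function $u(w,\cdot)$, bounded in absolute value by $2Kn$, such that for every $x$ the outcome $w_x$ maximizes $\lambda_x+u(w,\cdot)$ with margin at least one.*

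**Proof of Theorem 1.** Let $\gamma$ be a random utility law. For each $w$ in its support, choose a value $u(w,\cdot)$ of $U$ that generates $w$ without ties. Lemma 2, with $Y=W$ and $s_x=\pi_x(\lambda_x+u)$, gives $\mathcal I(\gamma)=\{\gamma\}$. So $\gamma$ is verifiable.

This choice also shows that $U$ may be taken to have finitely many values. Dividing (4) by $\pi_x$ then shows that for $m=1$ the factor laws are the random utility laws.

Next let $\mathcal I$ be any identified set and take $\gamma\in\mathcal I$. By Lemma 3, $\mathcal I(\gamma)$ contains a random utility law. By Lemma 1, so does $\mathcal I$. This proves (b). The case $\mathcal I=\{\gamma\}$ completes (a). ∎

**Proof of the Corollary.** For $n=2$, (1) reads $Z_x=\mathbf 1\{\lambda_x(1)-\lambda_x(0)>U(0)-U(1)\}$, so the events are nested. The marginals determine the nested law. It is a random utility law by Lemma 4, after sorting the arms.

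For $K=2$, add the two optimality inequalities in (1). This shows that $\lambda_1-\lambda_0$ is strictly larger at $Z_1$ than at $Z_0$ whenever they differ. Order $\mathcal Z$ by this function, breaking ties arbitrarily. The converse is Lemma 4. ∎

## B Proof of Theorem 2

By Theorem 1, the lower bound of $c$ is rigid if and only if every random utility law minimizes $E\,c$ among the laws with its marginals.

**Case $n=2$.** The uniform law on $\{w\wedge w',w\vee w'\}$ is nested and has the same marginals as the uniform law on $\{w,w'\}$. So rigidity implies $c(w\wedge w')+c(w\vee w')\le c(w)+c(w')$, which is submodularity.

The converse is the classical uncrossing argument. Let $c$ be submodular, and among the minimizers in $\Pi(\mu)$ choose one that maximizes $E(\sum_xW_x)^2$. Suppose its support contains incomparable types $w,w'$. Moving equal mass from them to $w\wedge w'$ and $w\vee w'$ does not increase $E\,c$ and strictly increases the second criterion. This is a contradiction, so the minimizer is nested.

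**Case $n\ge3$.** Additive queries are constant on $\Pi(\mu)$, hence rigid. Conversely, suppose the lower bound of $c$ is rigid, and freeze all but two coordinates. A two-arm random utility law extends to the frozen arms by giving each frozen value a large bonus in $\lambda_x$. So the resulting function $c(a,b)$ of two outcomes also has a rigid lower bound. Subtracting the function $c(a,a)$ of the first coordinate, we may assume that $c$ vanishes on the diagonal.

Take distinct $a,b,d$. The uniform laws on $\{(a,b),(b,d)\}$ and on $\{(a,d),(b,b)\}$ have the same marginals, and both are random utility laws by the Corollary. Hence
$$c(a,b)+c(b,d)=c(a,d).$$
Adding the same identity with $b$ and $d$ exchanged gives $c(b,d)+c(d,b)=0$. The displayed identity therefore holds for all triples, distinct or not. So $c(b,d)=c(a,d)-c(a,b)$ for any fixed $a$, which is additive.

Thus all mixed second differences of the original $c$ vanish. The effect of changing one coordinate does not depend on the others, and $c$ is additive. ∎

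## C Proof of Theorem 3

**The feasible conditionals.** Let $\nu_{x,y}$ be the law of $Z_x$ given $Y=y$, and put $d_y=\nu_{1,y}-\nu_{0,y}$. The external data force $\nu_{1,y}=q_y+(1-p)d_y$ and $\nu_{0,y}=q_y-p\,d_y$. So the conditionals reproduce both datasets exactly when

$$-\frac{q_y}{1-p}\le d_y\le\frac{q_y}{p},\qquad\sum_zd_y(z)=0,\qquad E\,d_Y=\mu_1-\mu_0. \tag{5}$$

Within each level of $Y$ any coupling is allowed. By (2), the sharp bounds for a given $d$ are
$$E\,(d_Y(A))_+\qquad\text{and}\qquad p^T_{11}-E\big((1-2p)\,d_Y(A)+2q_Y(A)-1\big)_+ .$$
It therefore suffices to show that $B(s,h)$ equals the minimum $M$ of $E\,(s\,d_Y(A)+h(Y))_+$ subject to (5). For $s=0$ both equal $E\,h(Y)_+$, so assume $s\neq0$.

**The inequality $B\le M$.** By (5), $d_y(g>t)$ is at most both terms in the definition of $D_y$. Integrating over $t$ gives $\langle g,d_y\rangle\le D_y(g)$. Equality holds when $\nu_{1,y}$ is the top fraction $p$ of $q_y$, ranked by $g$. So $D_y(g)$ is the maximum of $\langle g,d_y\rangle$ under the first two constraints in (5).

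For $t\in\{0,1\}$ it follows that
$$s\langle\lambda,d_y\rangle-(s\,d_y(A)+h(y))_+\le D_y(s\lambda-ts\mathbf 1_A)-t\,h(y).$$
Minimizing over $t$ and averaging over $y$ gives $B\le M$.

**The inequality $M\le B$.** Write each positive part as $a_+=\max_{0\le t_y\le1}t_ya$. Attach multipliers $su_y$ and $s\lambda$ to the two equalities in (5). Put $v_y=u_y+t_y$ and $\rho(a)=a_+/p+(-a)_+/(1-p)$. Linear programming duality shows that $M$ is the maximum of
$$s\langle\lambda,\mu_1-\mu_0\rangle-E\Big[\sum_{z\notin A}q_Y(z)\rho\big(s(\lambda(z)-u_Y)\big)+\sum_{z\in A}q_Y(z)\rho\big(s(\lambda(z)-v_Y)\big)-(v_Y-u_Y)h(Y)\Big]$$
subject to $0\le v_y-u_y\le1$.

This objective is unchanged by a common shift of all variables. It is affine on each cell cut out by the hyperplanes
$$\lambda(z)=u_y\ \ (z\notin A),\qquad\lambda(z)=v_y\ \ (z\in A),\qquad v_y-u_y\in\{0,1\}.$$
View these equations as edges of a graph on the variables. The graph is connected, so after fixing one $\lambda(z)$ at zero no cell contains a line. The maximum is therefore attained at a vertex of a cell.

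At a vertex the tight equations connect all the variables. Hence all values are integers and each $t_y$ lies in $\{0,1\}$. A tight path between two $\lambda$-variables that visits no other $\lambda$-variable uses at most one edge $u_yv_y$, so its endpoints differ by at most one. The values of $\lambda$ are thus consecutive integers, and after a shift they lie in $\{0,\dots,n-1\}$.

Finally, the description of $D_y$ as a maximum gives $D_y(g)\le\sum_zq_y(z)\rho(g(z)-a)$ for every constant $a$. So the bracket at level $y$ is at least $D_y(s\lambda-t_ys\mathbf 1_A)-t_yh(y)$. This gives $M\le B$. ∎

## D Proof of Theorem 4

Choose continuous functions $g_k:\mathcal Z\to[0,1]$, $k\ge1$, that separate points. Define
$$J(\gamma)=\sum_k2^{-k}E\Big(\sum_x\pi_xg_k(W_x)\Big)^2,\qquad J^*(\gamma)=\max_{\gamma'\in\mathcal I(\gamma)}J(\gamma').$$
The set of laws of all reshuffles with marginals $\mu$ is tight and weakly closed, hence compact. Since $J$ is continuous, the maximum is attained and $J^*$ is upper semicontinuous on $\Pi(\mu)$. The next lemma is proved in Appendix G.

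**Lemma 5.** *The following are equivalent: (i) $\gamma$ is verifiable; (ii) $J^*(\gamma)=J(\gamma)$; (iii) $W'=W$ almost surely in every reshuffle of $\gamma$.*

**Part (a).** Take $\gamma\in\mathcal I$ and let $\gamma^*$ maximize $J$ over $\mathcal I(\gamma)$. Lemma 1 gives $\mathcal I(\gamma^*)\subseteq\mathcal I(\gamma)\subseteq\mathcal I$. Hence $J^*(\gamma^*)=J(\gamma^*)$, and $\gamma^*$ is verifiable.

**Part (b).** Let $H_x(W)\ge0$ be the $x$-th summand in (3). In any reshuffle,
$$\mathbf 1\{W'_x\ne W_x\}+\lambda_x(W'_x)+u(W,W'_x)-\lambda_x(W_x)-u(W,W_x)\le H_x(W).$$
Multiply by $\pi_x$, sum over $x$ and take expectations. The terms in $\lambda$ and $u$ cancel, leaving $\sum_x\pi_xP(W'_x\ne W_x)\le E\sum_xH_x(W)$. So $\ell(\gamma)=0$ implies that $\gamma$ is verifiable.

Conversely, let $\gamma$ be verifiable. Let $\mathcal T$ be the set of measurable maps $w\mapsto T(w)$ into nonnegative $K\times K$ matrices whose row sums and column sums are $\pi$. It is convex and weak\* compact in $L^\infty(\gamma)$. For bounded Borel $\lambda$ put
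$$a_{xx'}(w)=\mathbf 1\{w_{x'}\ne w_x\}+\lambda_x(w_{x'})-\lambda_x(w_x),\qquad L(T,\lambda)=E\sum_{x,x'}T_{xx'}(W)\,a_{xx'}(W).$$

Given $T$ and $W$, set $W'_x=W_{x'}$ with probability $T_{xx'}(W)/\pi_x$. Then $(W,W'_X)\overset d=(W,W_X)$. If some $W'_x$ does not have law $\mu_x$, then $\inf_\lambda L(T,\lambda)=-\infty$. Otherwise $(W,W')$ is a reshuffle, and $L(T,\cdot)=0$ by Lemma 5. The second case occurs for diagonal $T$, so $\max_T\inf_\lambda L=0$.

The function $L$ is affine and continuous in each argument, and $\mathcal T$ is compact and convex. The minimax theorem (Sion 1958) therefore gives $\inf_\lambda\max_TL=0$.

For fixed $\lambda$ and $w$, duality for the finite transportation problem gives
$$\max_{T(w)}\sum_{x,x'}T_{xx'}a_{xx'}=\min_{b\in\mathbb R^K}\sum_x\pi_x\max_{x'}\,(a_{xx'}+b_{x'}-b_x).$$
There are finitely many bases, so optimal solutions on both sides can be chosen bounded and Borel in $w$.

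Indices with the same value of $w_{x'}$ have equal columns of $a$. Replacing their $b_{x'}$ by the largest of them does not increase the objective. So we may write $b_{x'}=u(w,w_{x'})$ for a bounded Borel $u$. Then $\max_TL(T,\lambda)=E\sum_x\pi_xH_x(W)$. Since $\min_x\pi_x>0$, we get $\ell(\gamma)=0$.

**Part (c).** By Lemma 5, the verifiable laws form the set $\bigcap_k\{J^*-J<1/k\}$, which is a $G_\delta$. To prove density, fix $\gamma\in\Pi(\mu)$ and $0<\varepsilon<1/2$.

*Step 1: a score that orders the arms.* Choose a finite Borel partition of $\mathcal Z$ into cells of diameter below $\varepsilon$, apart from cells of total mass below $\varepsilon$ under each $\mu_x$. Refine it so that the vectors $(\mu_x(C))_C$ are pairwise distinct. Choose numbers $f(C)\in[0,1]$ for which the means $t_x=\sum_Cf(C)\mu_x(C)$ are distinct. Relabel the arms so that $t_x$ increases, and choose $L$ with $(1-\varepsilon)/L<\varepsilon\min_x(t_{x+1}-t_x)$.

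By Lyapunov's convexity theorem, a set can be split in prescribed proportions simultaneously for finitely many nonatomic measures. So there is a Borel map $r:\mathcal Z\to\{0,\dots,L+1\}$ such that, for all $x$ and $C$,
$$\mu_x(C\cap\{r=i\})=\mu_x(C)\times\begin{cases}\varepsilon(1-f(C)),&i=0,\\ (1-\varepsilon)/L,&1\le i\le L,\\ \varepsilon f(C),&i=L+1.\end{cases}$$

Partition $\mathbb R$ into $(-\infty,\varepsilon)$, then $L$ equal half-open intervals covering $[\varepsilon,1)$, then $[1,\infty)$. Number these from $0$ to $L+1$. Let $V$ be uniform on $[0,1]$, and let $R_x$ be the number of the interval containing $V+\varepsilon t_x$.

Then $P(R_x=i)=\mu_x(r=i)$, and $R_x$ is nondecreasing in $x$. On the event $G=\{\varepsilon\le V<1-\varepsilon\}$, the $R_x$ are distinct and lie in $\{1,\dots,L\}$.

*Step 2: a law close to $\gamma$.* Given $V$, draw $W$ as follows.

- On $G$, draw a vector of cells $(C_x)$ from the distribution that $\gamma$ induces on cells. Then draw $W_x$ from $\mu_x(\cdot\mid C_x\cap\{r=R_x\})$.
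- Off $G$, draw $W_x$ from $\mu_x(\cdot\mid r=R_x)$.

In both cases $W_x$ has conditional law $\mu_x(\cdot\mid r=R_x)$ given $V$. So the law $\tilde\gamma$ of $W$ lies in $\Pi(\mu)$. Its cell distribution is within $2\varepsilon$ of that of $\gamma$ in total variation.

*Step 3: its identified set is small.* Let $(W,W')$ be a reshuffle of $\tilde\gamma$. Apply Lemmas 4 and 2 with $Y=W$ and the finite outcome $r(Z)$. They give $r(W'_x)=r(W_x)$ almost surely. Since $W'_x$ is an entry of $W$, we have $W'=W$ whenever the $r(W_x)$ are distinct. This has probability at least $1-2\varepsilon$.

By (a), $\mathcal I(\tilde\gamma)$ contains a verifiable law, and its cell distribution is within $4\varepsilon$ of that of $\gamma$. It can therefore be coupled with $\gamma$ so that all coordinates are within $\varepsilon$, except with probability at most $(4+K)\varepsilon$. Letting $\varepsilon\to0$ proves density. ∎

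## E Proof of Theorem 5

**Part (a).** A factor law is verifiable by Lemma 2 with $Y_j=U_j$. Lemma 3 shows that every identified set contains a factor law, so every verifiable law is one. If all $\pi^j$ equal $\pi$, dividing (4) by $\pi_x$ gives (1) with $U=\sum_jU_j$. Conversely, every random utility law has the form (4) with $U_j=0$ for $j>1$.

**Part (b).** Put $S_j=U_j(1)-U_j(0)$. In a factor law, $Z_0$ and $Z_1$ are nondecreasing functions of the independent variables $S_j$. Bounded nondecreasing functions of independent real variables have nonnegative covariance (Harris 1960). Since $\operatorname{Cov}(Z_0,Z_1)=p^T_{11}p^T_{00}-PNS$, the condition is necessary.

For sufficiency, number the datasets so that $\pi^1_1<\pi^2_1$, and set $U_j=0$ for $j>2$. Put $\beta_x=\pi^2_x/\pi^1_x$, so that $\beta_0<1<\beta_1$. Then (4) becomes
$$Z_x=\mathbf 1\{S_1+\beta_xS_2>\tau_x\}$$
with arbitrary thresholds $\tau_x$. Choose $\beta_0<\tau_0<1<\tau_1<\beta_1$. Let $S_1$ take values in $\{0,1,\beta_1\}$ and $S_2$ in $\{0,1\}$.

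If $S_1=\beta_1$ then $(Z_0,Z_1)=(1,1)$. Otherwise $(Z_0,Z_1)=(S_1,S_2)$. So every mixture of the point mass at $(1,1)$ and a product law is a factor law.

A law with nonnegative covariance satisfies $\gamma_{00}\gamma_{11}\ge\gamma_{01}\gamma_{10}$. Decrease $\gamma_{11}$ until equality holds. What remains is a nonnegative matrix of rank at most one, hence a multiple of a product law. So $\gamma$ is such a mixture. ∎

## F Proof of Theorem 6

### Upper bounds

Suppose $\gamma$ has scores $\lambda,u$, bounded in absolute value by $b$, such that $w_x$ maximizes $\lambda_x+u(w,\cdot)$ with margin at least one for every $w$ in its support. Use the model $Y=W$, with $Y$ ranging over that support.

Write an arbitrary model on the same spaces as $(W,W')$, where $W$ is the recorded covariate and $W'$ is the type. Then
$$\theta:=E[\lambda_X(W_X)+u(W,W_X)]-E\lambda_X(W'_X)-E\,u(W,W'_X)\ \ge\ P(W'\ne W)/K.$$
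Each term of $\theta$ is the mean of a bounded function of the observed data. For the first term, average over $X$ with $W$ fixed.

Under the chosen model, $\theta=0$ and $W\sim\gamma$. Suppose instead that the law of $W'$ is at distance at least $1/4$ from $\gamma$. Then either the law of $W$ is at distance at least $1/8$ from $\gamma$, or $\theta\ge1/(8K)$. The empirical distribution of $W$ detects the first case with $O(n^K)$ samples. Chebyshev's inequality detects the second with $O(K^2b^2)$ samples.

For $K=2$, the Corollary and Lemma 4 give $b=O(n)$. For general $K$ we show that $b=2^{O(n)}$.

Summing the optimality inequalities in (1) and rescaling $\lambda$ gives
$$\sum_x\lambda_x(w_x)-\sum_x\lambda_x(w_{\sigma(x)})\ge1 \tag{6}$$
for every $w$ in the support and every permutation $\sigma$ of the arms that changes $w$. This system has $Kn$ unknowns, and each row has at most $2K$ nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, it has a solution with $\|\lambda\|_\infty\le(2K+1)^{Kn/2}$.

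We recover $u$ by shortest paths, as in Rochet (1987). Fix $w$. Whenever $w_x\ne w_{x'}$, draw an edge from $w_x$ to $w_{x'}$ of length $\lambda_x(w_x)-\lambda_x(w_{x'})-1/K$. A simple cycle has at most $K$ edges and defines a permutation of the arms, so by (6) its length is nonnegative.

Let $u(w,\cdot)$ be the shortest-path distance from $w_0$ on the entries of $w$, and a sufficiently negative constant elsewhere. This gives margin $1/K$, with $|u|=O(K(\|\lambda\|_\infty+1))$. Multiply all scores by $K$.

### Lower bounds

In each case we construct a verifiable $\gamma$ and a random transformation $W'$ of $W\sim\gamma$ with $(W,W'_X)\overset d=(W,W_X)$. For any model $(Y,W)$, apply the transformation independently of $Y$ given $W$. Then $(Y,W')$ has the same external distribution, so only the trial can distinguish the two models.

**Two arms.** Let $\gamma$ put mass $1/4$ on each of $(0,0)$ and $(n-1,n-1)$, and spread the rest evenly over the types $(z,z+1)$. It is verifiable by the Corollary. Let $W'=(W_\xi,W_\xi)$ for a fair coin $\xi$. Its law is at distance at least $1/2$ from $\gamma$.

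Each marginal changes only at $0$ and $n-1$, by $1/(4(n-1))$, and these points have mass at least $1/4$. The Kullback–Leibler divergence per draw is thus $O(n^{-2})$. Pinsker's inequality gives $N=\Omega(n^2)$.

**Three arms.** Index the arms modulo 3 and put $\alpha_i=e_i-e_{i+1}\in\mathbb R^3$. Then $\sum_i\alpha_i=0$, and $\langle\alpha_i,\alpha_j\rangle$ equals $2$ for $i=j$ and $-1$ otherwise.

Let $T=\lfloor(n-1)/3\rfloor\ge1$. Take distinct outcomes $z_{t,i}$ for $1\le t\le T$ and $i\in\{0,1,2\}$, and one further outcome $o=z_{0,0}=z_{0,1}=z_{0,2}$. Define the score vectors $\lambda(z)=(\lambda_x(z))_x$ by
$$\lambda(o)=0,\qquad\lambda(z_{t,i})=(-3)^t\alpha_i\quad(t\ge1).$$

For $0\le t<T$ and $i\ne j$, put $z=z_{t+1,i}$, $z'=z_{t,j}$ and $v=\lambda(z)-\lambda(z')$. Then
$$(-1)^t(v_j-v_{j+1})\ge3^{t+1}-2\cdot3^t>0.$$
Choose $\tau$ strictly between $v_j$ and $v_{j+1}$ and different from the third entry of $v$. Define a type by $w_x=z$ if $v_x>\tau$, and $w_x=z'$ otherwise. It is generated by (1) with $U(z)=0$, $U(z')=\tau$ and $U$ very negative elsewhere. The pair $(w_j,w_{j+1})$ equals $(z,z')$ for even $t$ and $(z',z)$ for odd $t$.

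Let $w'$ be $w$ with coordinates $j$ and $j+1$ exchanged. Let $(W,W')$ equal the pair $(w,w')$ indexed by $(t,i,j)$ with probability $\kappa2^{-t-1}$, where $6\kappa(1-2^{-T})=1$.

The law $\gamma$ of $W$ is a random utility law. A type generated by $\lambda$ strictly maximizes $\sum_x\lambda_x(w_x)$ among its rearrangements, so no $w'$ is generated by $\lambda$. The laws of $W$ and $W'$ therefore have disjoint supports. Since $\pi$ is uniform, $(W,W'_X)\overset d=(W,W_X)$.

It remains to compare the marginals. Represent a type by $\sum_xe_x\otimes\delta_{w_x}$. Then $w$ and $w'$ differ by $(-1)^t\alpha_j\otimes(\delta_z-\delta_{z'})$. Put
$$Q_t=(-1)^t\sum_i\alpha_i\otimes\delta_{z_{t,i}},$$
so that $Q_0=0$. Summed over the six pairs $i\ne j$, the differences at level $t$ give $Q_{t+1}-2Q_t$. The total difference of the marginals telescopes:
$$\kappa\sum_{t=0}^{T-1}2^{-t-1}(Q_{t+1}-2Q_t)=\kappa2^{-T}Q_T.$$
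In each arm the two outcome distributions are thus at total variation distance $\kappa2^{-T}=1/(6(2^T-1))$. A successful test needs $3N\kappa2^{-T}\ge1/3$, that is, $N\ge\frac23(2^T-1)$.

For $K>3$, give the remaining arms the constant outcome $o$. ∎

## G Proofs for Auxiliary Lemmas

**Proof of Lemma 1.** Let $(Y,W)$ reproduce the data with $W\sim\gamma$, and let $(W,W')$ be a reshuffle. Join them so that $Y$ and $W'$ are conditionally independent given $W$. Given $(Y,W)$, the outcomes $W'_X$ and $W_X$ then have the same law. So $(Y,W')$ reproduces the external data. It reproduces the trial because $W'_x\sim\mu_x$. The second claim follows because $\mathcal I(\gamma)$ is itself an identified set containing $\gamma$. ∎

**Proof of Lemma 2.** Let $P^{E_j}$ be the distribution revealed by dataset $j$. In every model with the given data,
$$\sum_xE\,s_x(Y,W_x)=\sum_x\int\lambda_x\,d\mu_x+\sum_j\int u_j\,dP^{E_j}.$$
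The data also determine the law of $Y$, by independence. They therefore determine
$$\sum_xE\big[\max_zs_x(Y,z)-s_x(Y,W_x)\big].$$
This quantity vanishes in the given model, hence in all of them. Its integrands are nonnegative, so they vanish almost surely. ∎

**Proof of Lemma 3.** Discard levels of probability zero, so that $P(y)>0$ for all $y$. Give arrays indexed by $(x,y,z)$ the inner product $\sum_{x,y,z}P(y)f\,g$. Let $\mathcal S$ be the linear space of arrays of the form
$$\lambda_x(z)+\sum_j\pi^j_xu_j(y_j,z)+\kappa(x,y).$$
The conditionals $f(z\mid x,y)$ that reproduce the data form a nonempty polytope $F$. It is the intersection of the nonnegative orthant with a translate of $\mathcal S^\perp$.

Let $f^*$ maximize the weighted entropy $-\sum P(y)\,\pi^1_x\,f\log f$ over $F$, and let $\Omega$ be its support. Since $-t\log t$ has infinite slope at zero, $\Omega$ contains the support of every member of $F$. We need two elements of $\mathcal S$.

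First, the derivative of the entropy at $f^*$ vanishes along every direction in $\mathcal S^\perp$ supported on $\Omega$. The array $\pi^1_x$ lies in $\mathcal S$. Hence some $s\in\mathcal S$ satisfies $s=\pi^1_x\log f^*$ on $\Omega$.

Second, some $s^\circ\in\mathcal S$ vanishes on $\Omega$ and is negative off $\Omega$. Otherwise Motzkin's theorem of the alternative gives $d\in\mathcal S^\perp$ whose restriction to the complement of $\Omega$ is nonnegative and nonzero. For small $\varepsilon>0$, the array $f^*+\varepsilon d$ would lie in $F$ and have larger support.

Let $G(z)$ be independent standard Gumbel variables, independent of $Y$. Define
$$h_G(x,y)=\arg\max_{z:(x,y,z)\in\Omega}\{\log f^*(z\mid x,y)+G(z)\}.$$
By the Gumbel-max identity, $h_G(x,y)$ has law $f^*(\cdot\mid x,y)$. So $W_x=h_G(x,Y)$ defines a model that reproduces the data.

There are finitely many possible functions $h_G$. For each one of positive probability, fix a value of $G$ that produces it without ties. This gives a function $\tilde G$ of $G$ with finitely many values and $h_{\tilde G}=h_G$ almost surely.

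For a large constant $M$, the outcome $W_x$ is then the unique maximizer over all $z\in\mathcal Z$ of
$$(Ms^\circ+s)(x,Y,z)+\pi^1_x\tilde G(z).$$
Expand $Ms^\circ+s\in\mathcal S$ and drop its term $\kappa$, which does not depend on $z$. The result is (4) with $U_1=u_1(Y_1,\cdot)+\tilde G$ and $U_j=u_j(Y_j,\cdot)$ for $j>1$. These are independent and take finitely many values. ∎

**Proof of Lemma 4.** Let $k_l=\#\{x:w_x<l\}$ and $u(w,z)=\sum_{l=1}^z(1-2k_l)$. Then $|u|\le2Kn$. From $z=l-1$ to $z=l$, the score $\lambda_x+u(w,\cdot)$ changes by $2(x-k_l)+1$. Since $w$ is nondecreasing, $x\ge k_l$ exactly when $w_x\ge l$. So the change is at least $1$ for $l\le w_x$ and at most $-1$ for $l>w_x$. ∎

**Proof of Lemma 5.** By Lemma 1, (iii) implies (i) and (i) implies (ii). Assume (ii), and let $(W,W')$ be a reshuffle. Given $W$, draw the coordinates of $W''$ independently, with
$$W''_x\sim\tfrac12\delta_{W_x}+\tfrac12\operatorname{Law}(W'_x\mid W).$$
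The conditions defining a reshuffle are linear in these conditional laws, so $(W,W'')$ is a reshuffle. In particular, $\sum_x\pi_xg_k(W''_x)$ has conditional mean $\sum_x\pi_xg_k(W_x)$ given $W$. Writing $\gamma''$ for the law of $W''$, we obtain
$$0\ge J(\gamma'')-J(\gamma)=\sum_k2^{-k}\sum_x\pi_x^2\,E\operatorname{Var}\big(g_k(W''_x)\mid W\big).$$
So every conditional variance vanishes. Since $W''_x=W_x$ with conditional probability at least $1/2$, this forces $g_k(W'_x)=g_k(W_x)$ almost surely for all $k$ and $x$. The $g_k$ separate points, so $W'=W$. ∎
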